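# Splitting multi-valued grids into binary cubes: near-perfect splits and the three-valued exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aslanyan and Sahakyan recognize a monotone function on the grid $\{0,\dots,m\}^n$ by partitioning the grid into subsets order-isomorphic to binary cubes and treating these independently. For even $m$ their partition has $(m/2+1)^n$ parts, and its $n$-dimensional parts cover only $m^n$ vertices. We study how far this can be improved. If the cubes must be Cartesian products, this number of parts is exactly optimal. Without that restriction, for every even $m\ge4$ we construct a partition in which all but at most $\min(m,9)^n$ vertices lie in $n$-dimensional cubes. For these $m$ the least number of parts is therefore asymptotic to $((m+1)/2)^n$ as $n\to\infty$, and the least sum of the query complexities of the parts is also determined asymptotically. The case $m=2$ is different: any two $n$-dimensional cubes intersect, and the least number of parts lies between $1.516^n$ and $13\cdot1.76^n$. We also prove that a product of $n$ chains, each with at least two elements, can be partitioned into $n$-dimensional cubes if and only if $2^n$ divides its size.

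**Keywords:** Monotone Boolean function; Grid; Recognition; Cube-split; Poset tiling

## 1. Introduction and preliminaries

Many search problems, such as finding the consistent subsystems of a system of inequalities or the frequent itemsets of a database, amount to recognizing a monotone function through an oracle. On the binary cube the optimal algorithm is due to G. Hansel [9]. On multi-valued grids one may use the chains of V. Alekseev [1]. L. Aslanyan and H. Sahakyan [3] proposed instead to partition the grid into binary cubes and to run Hansel's algorithm on each of them. The runs are independent, so they can be carried out in parallel.

The efficiency of this technique depends on the partition: the cubes should be few and large. The partition of [3] is ideal when the coordinates take an even number of values. When the number of values is odd and the dimension is large, almost all vertices fall into cubes of less than full dimension. We ask whether this loss is necessary.

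Let $\Xi_k=\{0,1,\dots,k-1\}$ and $E=\Xi_2$. An *$n$-dimensional grid* is a product $G=\Xi_{k_1}\times\dots\times\Xi_{k_n}$ with *sides* $k_i\ge2$, ordered component-wise. The *rank* of a vertex is the sum of its coordinates. A subset of $G$ is a *$d$-cube* if, with the order induced from $G$, it is isomorphic to $E^d$. A *product cube* is a set $A_1\times\dots\times A_n$ with $1\le|A_i|\le2$ for all $i$. A *cube-split* is a partition of $G$ into cubes of arbitrary dimensions.

Let $\phi(d)$ be the least number of queries that suffices to identify every monotone Boolean function on $E^d$. The *cost* of a cube-split $\mathcal S$ is the total query budget of its parts,
$$\Delta(\mathcal S)=\sum_{Q\in\mathcal S}\phi(\dim Q).$$
Its *mean dimension* $\bar d(\mathcal S)$ is the expected dimension of the cube containing a uniformly random vertex. We write $\kappa(n,m)$ for the least number of parts, and $\Delta(n,m)$ for the least cost, of a cube-split of $\Xi_{m+1}^n$.

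Consider $\Xi_5^2$, with $(x,y)$ written as $xy$. The split of [3] has nine parts, and no split into product cubes has fewer. Nevertheless seven cubes suffice:
$$\{00,20,02,22\},\quad\{11,41,14,44\},\quad\{03,23,04,24\},\quad\{30,40,32,42\},$$
$$\{01,21,13,43\},\quad\{10,31,12,34\},\quad\{33\}.$$
The two squares in the second row are not products.

Our main construction extends this example to every grid with no side equal to 3 (Theorem 6). For even $m\ge4$ it gives
$$\Big(\frac{m+1}2\Big)^n\le\kappa(n,m)\le\Big(\frac{m+1}2\Big)^n+\Big(\frac{\min(m,9)}2\Big)^n. \tag{1.1}$$
For instance, $\Xi_5^n$ needs $(1+o(1))\,2.5^n$ cubes rather than $3^n$. The exclusion of the side 3 is necessary, because $\kappa(n,2)$ exceeds $1.5^n$ by an exponential factor (Theorem 8).

Section 2 reviews earlier work. Section 3 contains the lower bound for product cubes, the divisibility criterion and the main construction. Section 4 treats the three-valued grid. Section 5 derives the consequences for the cost of recognition, and Section 6 discusses what remains open.

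## 2. Current state/overview

The binary case was settled by G. Hansel.

**Theorem 1** ([9]). $\phi(n)=C_n^{\lfloor n/2\rfloor}+C_n^{\lfloor n/2\rfloor+1}$.

Let $M$ and $N$ be the two middle levels of $\Xi_{m+1}^n$. V. Alekseev [1] showed that the complexity of recognition on this grid lies between $|M|+|N|$ and $|M|+\lfloor\log_2(m+1)\rfloor|N|$. His algorithm passes information from chain to chain. The cube-split technique gives up such exchanges between parts in return for parallelism.

**Theorem 2** ([3]). *The sets $\prod_i\{a_i,m-a_i\}$ form a cube-split of $\Xi_{m+1}^n$. For odd $m$ it consists of $((m+1)/2)^n$ cubes of dimension $n$. For even $m$ it has $(m/2+1)^n$ parts, and its cost is*
$$\Delta_{A1}=\sum_{d=0}^nC_n^d\,(m/2)^d\,\phi(d).$$

The same split is used in the later paper [4]. Its parts are product cubes. So are the parts of the multi-step partitions of [3], in which the grid is first cut into Cartesian sub-grids.

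Two estimates of [3] cannot serve as benchmarks. The order $4m^n/\sqrt{2\pi n}$ given there for $\Delta_{A1}$ with even $m$ is that of the last summand only, and we evaluate the whole sum in Section 5. The bound of [3, Theorem 6], for an algorithm working on sub-grids, is $O((m+1)^n/n)$ for fixed odd $m\ge3$. For large $n$ this is less than $|M|+|N|$, so it cannot hold as stated.

Partitions into Cartesian products were studied by N. Alon, T. Bohman, R. Holzman and D. Kleitman [2]. They proved by a parity argument that an $n$-dimensional box cannot be partitioned into fewer than $2^n$ sub-boxes that are proper in every coordinate. Our Theorem 4 uses their argument with a different probability distribution, a kind of modification also made in [5]. For $m=2$ its bound on the number of parts follows from their theorem.

Partitions into order-isomorphic copies of a fixed poset were studied by V. Gruslys, I. Leader and I. Tomon [8]. The result closest to our constructions is the following theorem of I. Tomon.

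**Theorem 3** ([12, Corollary 14]). *Let $P$ be an $n$-dimensional grid. If all sides of an $n$-dimensional grid $G$ are at least $12|P|^2$, and one of them is divisible by $2|P|$, then $G$ can be partitioned into copies of $P$.*

For $P=E^n$ this requires sides of length at least $12\cdot4^n$. For large even $m$ one can improve on Theorem 2 by applying Theorem 3 to a few coordinates at a time. For fixed $m$, however, the losses in the separate groups multiply to an exponential factor. Theorem 5 below replaces the hypotheses of Theorem 3, for $P=E^n$, by a necessary and sufficient condition. Theorem 6 applies even when all sides equal 5.

The main construction uses bracket matching. This device is familiar from the chain decomposition of C. Greene and D. Kleitman [7] and from the coding of Bernoulli schemes by L. Meshalkin [10].

## 3. On decompositions of the grid into large cubes

**Product cubes.** We first show that the number of parts in Theorem 2 cannot be reduced within its own class.

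**Theorem 4.** *Let $m$ be even, and let $\mathcal S$ be a partition of $\Xi_{m+1}^n$ into product cubes. Then $|\mathcal S|\ge(m/2+1)^n$ and $\bar d(\mathcal S)\le nm/(m+1)$.*

**Proof.** Choose $T_1,\dots,T_n$ independently and uniformly among the $m+2$ sets $\{0\},\dots,\{m\},\Xi_{m+1}$, and put $T=\prod T_i$. A subset of $\Xi_{m+1}$ with one or two elements has odd intersection with exactly two of these sets. Hence, for every product cube $Q$, the number $|Q\cap T|$ is odd with probability $(2/(m+2))^n$. Since $|T|$ is odd, at least one part always meets $T$ in an odd number of vertices. Taking expectations gives the first bound.

A line parallel to the $i$th axis has odd size, so it contains a vertex whose cube has $|A_i|=1$. Thus the $i$th coordinate contributes at most $m/(m+1)$ to the mean dimension. ∎

**General cubes.** Let $g$ map $E^d$ into a grid. We say that the coordinate $i$ *displays* the variable $\alpha_j$, with *threshold* $t$, if for all $\alpha\in E^d$
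$$g(\alpha)_i\ge t\iff\alpha_j=1.$$
The next lemma is the usual argument for the order dimension of $E^d$, cf. [6].

**Lemma 1.** *An order-preserving map $g:E^d\to G$ is an isomorphism onto its image if and only if every variable is displayed by some coordinate. No coordinate displays two variables. In particular, cubes in an $n$-dimensional grid have dimension at most $n$.*

**Proof.** If all variables are displayed, then $g(\alpha)\le g(\beta)$ implies $\alpha\le\beta$.

Conversely, let $g$ be an isomorphism onto its image. Let $e_j$ be the $j$th unit vector and $\bar e_j$ its complement. As $e_j\not\le\bar e_j$, some coordinate $i$ satisfies $g(e_j)_i>g(\bar e_j)_i$. If $\alpha_j=1$ then $\alpha\ge e_j$, and otherwise $\alpha\le\bar e_j$. So $i$ displays $\alpha_j$ with threshold $g(e_j)_i$.

If one coordinate displayed two variables, the value 1 of one of them would imply the value 1 of the other, which is impossible. ∎

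**Auxiliary digits.** Consider a set $G\times E^v$, and call its last $v$ coordinates auxiliary. A cube in this set is *admissible* if all its variables are displayed by coordinates of $G$. An *$(a,b)$-piece* of $G\times E^v$ is an injective order-preserving map
$$\psi:E^a\times E^b\to G\times E^v$$
whose first $a$ variables are displayed by coordinates of $G$. We use the word piece for the image as well.

For example, an interval of $2^{b+1}$ elements starting at $u$ is a $(1,b)$-piece with $v=0$:
$$(\alpha;\beta_1,\dots,\beta_b)\mapsto u+2^b\alpha+\sum_{l=1}^b2^{l-1}\beta_l. \tag{3.1}$$
The set $\Xi_3\times E$ is the disjoint union of a $(1,1)$-piece and a $(1,0)$-piece:
$$(\alpha;\beta)\mapsto(\max(2\alpha,\beta),\ \alpha\beta),\qquad\alpha\mapsto(\alpha,1). \tag{3.2}$$

The last $b$ variables of a piece can serve as auxiliary digits for another grid $G'$. We allow $G'$ to have dimension 0.

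**Lemma 2.** *Let $\psi$ be an $(a,b)$-piece of $G\times E^v$. A partition of $G'\times E^{b+w}$ into admissible cubes of dimensions $d_1,\dots,d_s$ yields a partition of the subset $\operatorname{Im}\psi\times G'\times E^w$ of $(G\times G')\times E^{v+w}$ into admissible cubes of dimensions $a+d_1,\dots,a+d_s$.*

**Proof.** The map $\psi\times\mathrm{id}$ is an order-preserving bijection from $E^a\times(E^b\times G'\times E^w)$ onto this subset. For each cube $Q$ of the given partition, take the image of $E^a\times Q$. The variables of $E^a$ are displayed in $G$, and those of $Q$ remain displayed in $G'$. By Lemma 1 the image is an admissible cube. ∎

**Theorem 5.** *A grid $G$ with sides $k_1,\dots,k_n\ge2$ can be partitioned into $n$-cubes if and only if $2^n$ divides $k_1\cdots k_n$.*

**Proof.** Necessity is clear. We show by induction on $n$ that $G\times E^v$ splits into admissible $n$-cubes whenever $2^n$ divides $2^v|G|$. For $n=0$ take singletons.

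Suppose $G=\Xi_k\times G'$, where $k=2^{b+1}q$ with $b\ge0$ and $q$ odd. Cut $\Xi_k$ into $q$ pieces (3.1). Since $2^{n-1}$ divides $2^{b+v}|G'|$, the induction hypothesis applies to $G'\times E^{b+v}$, and Lemma 2 completes the step.

Otherwise all sides are odd, and so $v\ge n$. Write $G=\Xi_k\times G'$. Partition $\Xi_k\times E$ into the two pieces (3.2) and the $(1,1)$-pieces $\{3,4\}\times E$, $\{5,6\}\times E$, and so on. The induction hypothesis applies to both $G'\times E^v$ and $G'\times E^{v-1}$, and we use Lemma 2 again. ∎

If all sides are odd and $v=0$, there are no auxiliary digits with which to start this process. We therefore place the coordinates on a circle, so that each of them can supply a digit to the next.

**Reduced words.** Call the elements of $L=\{0,2\}$ *left brackets* and those of $R=\{3,4\}$ *right brackets*. The letter 1 is not a bracket. Let $J$ be a cyclically ordered set of positions, and let $i^-$ denote the predecessor of $i$ in $J$. A word $x\in\Xi_5^J$ is *reduced* if there is no $i$ with $x_{i^-}\in L$ and $x_i\in R$. Let $W_J$ be the set of reduced words. For $J=\emptyset$ it consists of the empty word.

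**Lemma 3.** *Let $J\ne\emptyset$. The set $W_J\setminus\{(3,\dots,3)\}$ is a disjoint union of cubes $g_\gamma(E^J)$, $\gamma\in E^J$. In each of them, every coordinate $i$ displays the variable $\alpha_i$ with threshold 2.*

**Proof.** Consider the triples $\alpha,\gamma,z\in E^J$ satisfying
$$z_{i^-}=\gamma_i\vee\alpha_iz_i\qquad(i\in J). \tag{3.3}$$
Assign to each of them the word
$$x_i=2\alpha_i+z_i+\alpha_iz_i\gamma_i\qquad(i\in J). \tag{3.4}$$
We claim that this is a bijection onto $W_J$. We have $x_i\in L$ exactly when $z_i=0$, and $x_i\in R$ exactly when $\alpha_iz_i=1$. In the latter case (3.3) gives $z_{i^-}=1$, so $x$ is reduced. The triple is recovered from $x$ by the following rules:

- $\alpha_i=1$ if and only if $x_i\ge2$;
- $z_i=1$ if and only if $x_i\notin L$;
- $\gamma_i=x_i-3$ if $x_i\in R$, and $\gamma_i=z_{i^-}$ otherwise.

Applied to any reduced word, these rules give a triple satisfying (3.3) and (3.4). This proves the claim.

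Now fix $\alpha$ and $\gamma$. The $i$th equation of (3.3) reads $z_{i^-}=z_i$ if $(\alpha_i,\gamma_i)=(1,0)$. Otherwise it assigns a constant to $z_{i^-}$. If some equation assigns a constant, then going backwards around the circle we find exactly one solution $z$. In the remaining case $\alpha=(1,\dots,1)$ and $\gamma=(0,\dots,0)$, and there are two solutions. They give the words $(2,\dots,2)$ and $(3,\dots,3)$. We discard the second.

Let $g_\gamma(\alpha)$ be the word that remains. Then $(\alpha,\gamma)\mapsto g_\gamma(\alpha)$ is a bijection from $E^J\times E^J$ onto $W_J\setminus\{(3,\dots,3)\}$. In every case we have kept the least solution of (3.3), which is reached by iterating the right-hand sides from $z=0$. These right-hand sides are nondecreasing in $z$ and in $\alpha$, so the least solution is nondecreasing in $\alpha$. By (3.4), $g_\gamma$ is order-preserving. Finally, $g_\gamma(\alpha)_i\ge2$ if and only if $\alpha_i=1$, and Lemma 1 applies. ∎

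**Cancellation.** Write a word $x\in\Xi_5^s$ on a circle. As long as a left bracket is immediately followed by a right bracket among the remaining positions, delete these two positions.

Two different pairs available for deletion are disjoint, and deleting either leaves the other available. By induction on the length, the set $J$ of surviving positions is therefore independent of the order of the deletions. The *type* of $x$ consists of $J$ together with, for each $i\notin J$, the set $A_i\in\{L,R\}$ that contains $x_i$.

The words having the same type as $x$ form exactly the set
$$W_J\times\prod_{i\notin J}A_i. \tag{3.5}$$
Indeed, they all belong to this set. Conversely, the sequence of deletions made in $x$ can be made in any word of (3.5), and it leaves a reduced word.

By Lemma 3 we obtain a cube-split of $\Xi_5^s$ with parts of two kinds:

- *regular* cubes $g_\gamma(E^J)\times\prod_{i\notin J}A_i$, of dimension $s$, where the first factor is omitted if $J=\emptyset$;
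- *exceptional* cubes $\{3\}^J\times\prod_{i\notin J}A_i$, where $J\ne\emptyset$.

For $s=2$ this is the example of Section 1.

**Lemma 4.** *For all $a,b\ge0$, the set $\Xi_5^a\times E^b$ has a partition into admissible cubes in which the number of cubes of dimension less than $a$ is at most $\theta^b(\theta+\theta^{-1})^a$ for every $\theta\in(0,1]$.*

**Proof.** Take the above split for $s=a+b$, and intersect its parts with $\Xi_5^a\times\{0,1\}^b$.

A regular cube has empty intersection if $A_i=R$ for some $i>a$. Otherwise each of its last $b$ coordinates displays a variable with threshold 2. The intersection is then the face on which these $b$ variables vanish, and this is an admissible $a$-cube.

An exceptional cube has nonempty intersection only if each of the last $b$ positions is deleted and has $A_i=L$. The intersection is then a product cube whose last $b$ coordinates are zero, so it is admissible. Its least vertex belongs to $\{0,3\}^a\times\{0\}^b$. This vertex has more threes than zeros, because the deleted positions come in pairs and $J\ne\emptyset$. Different parts have different least vertices.

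Give each vector of $\{0,3\}^a\times\{0\}^b$ the weight $\theta^{u-u'}$, where $u$ counts its zeros and $u'$ its threes. Each of these least vertices has weight at least 1, and the total weight of all vectors is $\theta^b(\theta+\theta^{-1})^a$. ∎

We can now prove the main result.

**Theorem 6.** *Let $G$ be a grid with sides $k_1,\dots,k_n\ge2$, none equal to 3. Then $G$ has a cube-split in which at most*
$$\min\Big\{(9/2)^n,\ \prod_{i=1}^n\lfloor k_i/2\rfloor\Big\}$$
*parts have dimension less than $n$. In particular, for even $m\ge4$, all but at most $\min(m,9)^n$ vertices of $\Xi_{m+1}^n$ lie in the $n$-cubes of this split, and (1.1) holds.*

**Proof.** Cut each $\Xi_{k_i}$ into intervals as follows. If $k_i$ is odd, first remove $\{0,\dots,4\}$. An even number of elements now remains. Cut them into intervals whose sizes are distinct powers of two, each at least 2. The products of the intervals partition $G$.

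Consider one such product. Suppose that $a$ of its factors have size 5 and the others have sizes $2^{b_i+1}$, and put $b=\sum b_i$. By (3.1), the product of the latter factors is an $(n-a,b)$-piece. By Lemmas 2 and 4, the whole product splits into cubes, of which at most $\theta^b(\theta+\theta^{-1})^a$ have dimension less than $n$.

Summing over all products gives the bound $\prod_iP_i(\theta)$. Here $P_i(\theta)$ is a sum over the intervals of $\Xi_{k_i}$, in which an interval of size 5 contributes $\theta+\theta^{-1}$ and an interval of size $2^{j+1}$ contributes $\theta^j$. The first claim follows from
$$P_i(1)\le\lfloor k_i/2\rfloor,\qquad P_i(1/2)\le\frac52+\sum_{j\ge0}2^{-j}=\frac92.$$

By Lemma 1 every cube has at most $2^n$ vertices. This gives the bound on the number of vertices outside the $n$-cubes, and also the lower bound in (1.1). The upper bound holds because there are at most $((m+1)/2)^n$ disjoint $n$-cubes. ∎

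Thus the number of vertices left over is at most $9^n$, however large $m$ is. Such a bound must be exponential in $n$. Indeed, if $n$ is odd and $2^n$ divides $m+2$, then $(m+1)^n\equiv-1\pmod{2^n}$, so any family of disjoint $n$-cubes misses at least $2^n-1$ vertices.

## 4. On the three-valued grid

By volume, $\Xi_3^n$ has room for about $1.5^n$ disjoint $n$-cubes. In fact it does not hold two.

**Theorem 7.** *Any two $n$-cubes in $\Xi_3^n$ have a common vertex.*

**Proof.** Let $g$ and $g'$ be isomorphisms of $E^n$ onto the two cubes. By Lemma 1 we may number their variables so that the coordinate $i$ displays the $i$th variable, with thresholds $t_i,t_i'\in\{1,2\}$. Impose the following conditions on $\alpha,\alpha'\in E^n$:

- if $t_i=t_i'=1$, then $\alpha_i=\alpha_i'=0$;
- if $t_i=t_i'=2$, then $\alpha_i=\alpha_i'=1$;
- if $t_i\ne t_i'$, then $\alpha_i=1$ exactly when $g'(\alpha')_i\ge t_i$, and $\alpha_i'=1$ exactly when $g(\alpha)_i\ge t_i'$.

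They say that $(\alpha,\alpha')$ is a fixed point of an order-preserving map of $E^{2n}$ into itself. Such a point exists, since the iterates of zero stabilize. This is the finite case of Tarski's theorem [11].

In the first case $g(\alpha)_i=g'(\alpha')_i=0$, and in the second both values equal 2. In the third case the two values lie on the same side of each of the thresholds 1 and 2, so they are equal. Hence $g(\alpha)=g'(\alpha')$. ∎

Theorem 7 does not exclude a split into cubes of dimension $n-1$, which would be almost as good. To exclude it, we show that a split into large cubes has many long edges, and that these make the variance of the rank too large.

**Theorem 8.** *Every cube-split $\mathcal S$ of $\Xi_3^n$ satisfies*
$$\bar d(\mathcal S)\le p_0n,\qquad p_0=\frac{16+4\sqrt7}{27}=0.98455\ldots$$
*Consequently $\kappa(n,2)\ge(3\cdot2^{-p_0})^n\ge1.516^n$.*

**Proof.** Put $\bar d(\mathcal S)=pn$. In each cube choose a displaying coordinate for every variable. An *edge* is a pair $x<x'$ of vertices of one cube that differ in exactly one variable. Its *direction* is the coordinate chosen for that variable, and its *length* is the difference of the ranks of $x'$ and $x$. There are $3^npn/2$ edges in total. By Lemma 1 the edges of direction $i$ are pairwise disjoint, and each of them has $x_i<x_i'$.

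At most $3^{n-1}$ edges of direction $i$ have an endpoint whose $i$th coordinate is 1. All the others have $x_i'-x_i=2$. Also, at most $3^{n-1}$ edges of direction $i$ lie on lines parallel to the $i$th axis, since three vertices cannot hold two disjoint edges. All the others increase some further coordinate.

An edge therefore has length at least 3, less one for each of these two special classes to which it belongs. The total length $\Lambda$ of all edges satisfies
$$\Lambda\ge3\cdot\frac{3^npn}2-2n\,3^{n-1}. \tag{4.1}$$

For a $d$-cube $Q\in\mathcal S$, let $\delta_j(Q)$ be the mean length of the $2^{d-1}$ edges belonging to its $j$th variable. Let $X$ be a uniformly random vertex of the grid, and now let $Q$ be the cube containing it. By (4.1),
$$\mathbb E\sum_j\delta_j(Q)=\frac{2\Lambda}{3^n}\ge\Big(3p-\frac43\Big)n. \tag{4.2}$$

Given $Q$, the vertex $X$ is uniform on $Q$. The functions $2\alpha_j-1$ on $Q$ are orthonormal and have mean zero. The inner product of the rank with $2\alpha_j-1$ equals $\delta_j(Q)/2$. By Bessel's inequality, the variance of the rank on $Q$ is at least $\frac14\sum_j\delta_j(Q)^2$. The expectation of this conditional variance is at most the variance of the rank on the whole grid, which is $2n/3$. Hence
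$$\mathbb E\sum_j\delta_j(Q)^2\le\frac{8n}3. \tag{4.3}$$

We may assume $p\ge4/9$, as otherwise there is nothing to prove. The Cauchy–Schwarz inequality, (4.2) and (4.3) give
$$\Big(3p-\frac43\Big)^2n^2\le\mathbb E(\dim Q)\cdot\mathbb E\sum_j\delta_j(Q)^2\le\frac83\,pn^2.$$
That is, $81p^2-96p+16\le0$, and so $p\le p_0$. Finally, by convexity,
$$|\mathcal S|=3^n\,\mathbb E\,2^{-\dim Q}\ge3^n2^{-pn}.\qquad∎$$

Even here the $2^n$ parts of Theorem 2 can be reduced exponentially.

**Theorem 9.** $\kappa(n,2)\le13\cdot1.76^n$.

**Proof.** Let $K(n,j)$ be the least number of admissible cubes that partition $\Xi_3^n\times E^j$, so that $K(n,0)=\kappa(n,2)$. By (3.2) and Lemma 2,
$$K(n,j)\le K(n-1,j)+K(n-1,j-1)\qquad(n,j\ge1). \tag{4.4}$$

The grid $\Xi_3^2$ is the disjoint union of the square $S=\{0,1\}\times\{1,2\}$ and the chain
$$h_0=00,\quad h_1=10,\quad h_2=20,\quad h_3=21,\quad h_4=22.$$
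It thus consists of the $(2,0)$-piece $S$, the $(1,1)$-piece $(\alpha;z)\mapsto h_{2\alpha+z}$ and the $(0,0)$-piece $\{h_4\}$. Hence
$$K(n,0)\le2K(n-2,0)+K(n-2,1)\qquad(n\ge2). \tag{4.5}$$

Similarly, $\Xi_3^2\times E$ is partitioned into the $(2,1)$-piece $S\times E$ and the images of
$$(\alpha;z,\gamma)\mapsto\big(h_{2\alpha+z+\alpha z\gamma},\ \gamma\vee\alpha z\big),\qquad\alpha\mapsto(h_{3+\alpha},0).$$
These are a $(1,2)$-piece and a $(1,0)$-piece. The variable $\alpha$ is displayed with threshold 2 by the first and the second coordinate, respectively. Hence
$$K(n,j)\le K(n-2,j-1)+K(n-2,j)+K(n-2,j+1)\qquad(n\ge2,\ j\ge1). \tag{4.6}$$

Put $\lambda=1.76$ and $(F_0,\dots,F_5)=(1,\ 1.097,\ 1.301,\ 1.631,\ 2.12,\ 2.8)$. Direct calculation gives
$$2F_0+F_1\le\lambda^2F_0,\qquad F_{j-1}+F_j+F_{j+1}\le\lambda^2F_j\ \ (1\le j\le4),\qquad F_4+F_5\le\lambda F_5.$$
We claim that $K(n,j)\le13F_j\lambda^n$ for $0\le j\le5$. For $n\le1$ this follows from $K(n,j)\le2^{n+j}$. For $n\ge2$ it follows by induction, using (4.5) for $j=0$, (4.6) for $1\le j\le4$, and (4.4) for $j=5$. The case $j=0$ is the theorem. ∎

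## 5. Identification of monotone functions

A monotone function on the grid restricts to a monotone Boolean function on every cube. So the scheme of [3] applies to the new splits without change.

**Algorithm 1.**

- Split $\Xi_{m+1}^n$ by Theorem 2 if $m$ is odd, by Theorem 6 if $m\ge4$ is even, and by Theorem 9 if $m=2$.
- Run Hansel's algorithm independently on each cube, translating its queries into vertices of the grid.
- Output the union of the restrictions obtained.

The cubes of Theorem 6 need not be stored vertex by vertex. A regular cube is specified by its intervals, its type and the vector $\gamma$. A query is translated by solving (3.3) in one pass around the circle and then applying (3.4) and (3.1).

We compare all costs with
$$\Delta_0(n,m)=\Big(\frac{m+1}2\Big)^n\phi(n)\sim\frac{4(m+1)^n}{\sqrt{2\pi n}}.$$

**Theorem 10.**

(i) *For all $n,m\ge1$ we have $\Delta(n,m)\ge\Delta_0(n,m)$, with equality for odd $m$. For even $m\ge4$,*
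$$\Delta(n,m)\le\Delta_0(n,m)+\min(m,9)^n.$$
*Hence $\Delta(n,m)\sim\Delta_0(n,m)$ as $n\to\infty$, uniformly in $m\ne2$.*

(ii) *For fixed even $m$ and $n\to\infty$, both $\Delta_{A1}$ and the least cost of a split into product cubes are asymptotic to $\sqrt{1+1/m}\;\Delta_0(n,m)$.*

(iii) *For all sufficiently large $n$,*
$$1.007\,\Delta_0(n,2)\le\Delta(n,2)\le1.15\,\Delta_0(n,2).$$

*The upper bounds in (i) and (iii) hold for the splits used by Algorithm 1.*

**Proof.** Put $\rho(d)=\phi(d)/2^d$. Then $\rho(0)=1$, and $\rho$ is nonincreasing because $E^{d+1}$ consists of two copies of $E^d$. By Theorem 1, $\rho(d)\sim\sqrt{8/(\pi d)}$. If $D$ is the dimension of the cube containing a uniformly random vertex, then
$$\frac{\Delta(\mathcal S)}{\Delta_0(n,m)}=\frac{\mathbb E\,\rho(D)}{\rho(n)}. \tag{5.1}$$

Since $D\le n$, this ratio is at least 1, and for odd $m$ Theorem 2 gives equality. In the split of Theorem 6 the $n$-cubes cost at most $\Delta_0(n,m)$ in total. Every other cube costs at most its number of vertices. For even $m$ we have $\min(m,9)/(m+1)\le8/9$, so the relative error is $O(\sqrt n\,(8/9)^n)$. This proves (i).

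We next note two facts, for fixed $p>0$ and $n\to\infty$.

(a) If $\mathbb ED\le pn$, the ratio (5.1) is at least $p^{-1/2}-o(1)$. Indeed, for each $\varepsilon>0$ there is an integer $c\ge1$ such that, for all $d\ge0$,
$$\rho(d)\ge\rho(d+c)\ge(1-\varepsilon)\sqrt{\frac8{\pi(d+c)}}.$$
The last expression is convex and decreasing in $d$, so Jensen's inequality applies.

(b) If $\mathbb P(D<pn)=o(n^{-1/2})$, the ratio is at most $p^{-1/2}+o(1)$. This follows from $\mathbb E\rho(D)\le\rho(\lceil pn\rceil)+\mathbb P(D<pn)$.

The lower bound in (ii) follows from (a) and Theorem 4. In the split of Theorem 2, $D$ is binomial with parameters $n$ and $m/(m+1)$. By Chebyshev's inequality, (b) applies to every $p<m/(m+1)$. This proves (ii).

The lower bound in (iii) follows from (a) and Theorem 8, since $p_0^{-1/2}>1.007$. In the split of Theorem 9, the cubes of dimension less than $0.76n$ contain at most $13(1.76\cdot2^{0.76})^n\le13\cdot2.99^n$ vertices. So (b) applies with $p=0.76$, and $0.76^{-1/2}<1.15$. ∎

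For fixed $m$, the local limit theorem used in [3, Section 4] gives
$$|M|+|N|\sim\frac{2(m+1)^n}{\sqrt{2\pi n\,m(m+2)/12}}.$$
For $m\ne2$ the best cube-split therefore costs asymptotically $\sqrt{m(m+2)/3}$ times Alekseev's lower bound. No choice of cubes reduces this factor.

## 6. Concluding remarks

For every $m\ne2$, both the least number of parts and the least cost of a cube-split of $\Xi_{m+1}^n$ are now known asymptotically. For even $m\ge4$, the loss in the split of [3] is unavoidable with product cubes and disappears asymptotically with general cubes.

For $m=2$ we have not found the optimum. A product of cube-splits is a cube-split, so $\lim_n\kappa(n,2)^{1/n}$ exists. Theorems 8 and 9 place it between $1.516$ and $1.76$, strictly between the volume bound $3/2$ and the value 2 for product cubes. Its exact value is open.

Our lower bounds concern the technique as set up in [3]: the parts are isomorphic to binary cubes, and each is charged its own worst-case complexity. They do not apply when answers are shared between parts. Nor do they apply when the parts are only order-preserving images of cubes, as $\Xi_4^n$ is of $E^{2n}$. The best splits under this weaker requirement remain to be studied.
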